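# The Dimension Cost of Escaping Saddle Points with Successive Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive convex approximation (SCA) minimizes a non-convex function through a sequence of strongly convex surrogates. We study whether small random perturbations let it escape saddle points in an almost dimension-free number of iterations. We determine the cost for the convex–concave procedure, which keeps a convex part $G$ of the objective and linearizes the rest. If $G$ has condition number $\kappa$, the perturbed method finds an $\epsilon$ second order stationary point in $\widetilde O(\kappa^3d^4/\epsilon^2)$ iterations, even when $G$ is not twice differentiable. Under small perturbations the exponent $4$ is optimal for every $\kappa>1$, although $\kappa=1$ is gradient descent, whose exponent is zero. If the Hessian has at most $k$ negative eigenvalues, a suitable perturbation gives the tight rate $\widetilde\Theta(k^4/\epsilon^2)$. The upper bound also holds for any prescribed sequence of well-conditioned preconditioners.

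## 1 Introduction

Many objectives in learning and signal processing contain a convex part that can be minimized efficiently. SCA exploits this by keeping that part in each subproblem [Scutari et al., 2017]. Its basic instance is the convex–concave procedure, also called the DC algorithm [Pham Dinh and Le Thi, 1997; Yuille and Rangarajan, 2003]. The classical theory guarantees only first order stationarity, which does not exclude saddle points.

For gradient descent, occasional perturbations give second order stationarity at the price of a polylogarithmic factor in the dimension $d$ [Jin et al., 2017]. Bedi, Rajawat and Aggarwal [2019] asked whether the same holds for SCA. They introduced perturbed SCA (P-SCA) and stated such a bound for all strongly convex, gradient-consistent surrogates. Their argument views SCA as inexact gradient descent and compares two nearby trajectories. However, the proof of their Lemma 5 assigns the same gradient error to both trajectories. The two errors generally differ, and we show that this changes the answer.

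We prove three results.

1. For every well-conditioned convex–concave decomposition, P-SCA needs $\widetilde O(d^4/\epsilon^2)$ iterations. The bound involves no modulus of continuity for the curvature of the surrogate. The dimension can be replaced by the number $k$ of negative Hessian eigenvalues.
2. The factor $k^4$ is necessary up to logarithms, even for infinitely differentiable surrogates whose condition number is arbitrarily close to one. In particular, Theorem 1 of Bedi et al. [2019] is false as stated.
3. Without perturbations, these methods avoid strict saddle points from almost every starting point, provided the linearized part is strongly concave.

Thus additional directions of negative curvature can make escape slower. A surrogate cannot prevent volume from expanding along these directions, but it can share the expansion among all $k$ of them. Escape then takes about $k/\sqrt\epsilon$ steps. Along a ridge of slope $\epsilon/k^2$, the Hessian changes enough during this time to cancel the expansion, and following the ridge takes $k^4/\epsilon^2$ steps.

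## 2 Related Work

Ge et al. [2015] obtained escape bounds polynomial in $d$ for noisy gradient descent. Jin et al. [2017; 2021] obtained polylogarithmic dependence with exact gradients. We use their perturbation scheme and their observation that a trajectory either decreases the objective or stays localized. Extensions to adaptive preconditioners [Staib et al., 2019] and manifolds [Criscitiello and Boumal, 2019] rely on quantitative smoothness of the preconditioner or of the pulled-back objective.

Davis et al. [2022] allow inexact gradients with relative error of order $d^{-1/2}\mathrm{poly}(\epsilon)$. They reach this accuracy by running a model-based method as the inner loop of a proximal point method. Their algorithm has polylogarithmic dimension dependence. It differs from P-SCA, whose steps deviate from the gradient by a constant relative error. Our comments on P-SCA concern the arXiv text of Bedi et al. [2019], and we make no claim about the later journal version [Bedi et al., 2022].

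Almost sure avoidance is known for mirror descent, Bregman methods and DC-type methods with twice differentiable data [Lee et al., 2019; Li et al., 2019; Khamaru and Wainwright, 2019; Qiu et al., 2026]. Muşat and Boumal [2026] treat time-varying maps whose linearizations share an invariant splitting. Our maps need not be differentiable, and when they are, their linearizations need not share a splitting.

Three older ideas enter our proofs. Increasing indefinite quadratic forms are a classical way to prove hyperbolicity and bound Lyapunov exponents [Lewowicz, 1980; Wojtkowski, 2001]. Products of positive definite matrices can rotate the plane [Ballantine, 1968]. Rotation can spread an instability over many coordinates [Arnold et al., 1983]. To our knowledge, the finite-time volume estimate in Lemma 3, the construction in Lemma 5 and the resulting complexity bounds are new.

## 3 Preliminaries

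Norms are Euclidean or operator norms, and $\mathbb B(x,r)$ is the open ball. Let $U:\mathbb R^d\to\mathbb R$ be twice continuously differentiable.

**Definition 1.** A point $x$ is a *strict saddle point* if $\nabla U(x)=0$ and $\lambda_{\min}(\nabla^2U(x))<0$.

**Definition 2.** If $\nabla^2U$ is $L_2$-Lipschitz, then $x$ is an *$\epsilon$ second order stationary point* ($\epsilon$-SOSP) when
$$\|\nabla U(x)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2U(x))\ge-\sqrt{L_2\epsilon}.$$

**Definition 3.** The function $U$ has *index at most $k$* if $\nabla^2U(x)$ has at most $k$ negative eigenvalues at every $x$.

We use Rademacher's theorem and the area formula in the following form. A Lipschitz map on an open set $O\subset\mathbb R^j$ is differentiable almost everywhere. If $f:O\to\mathbb R^j$ is Lipschitz and injective, then $\int_O|\det Df|=\operatorname{vol}_j f(O)$.

## 4 Problem Formulation

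We consider $\min_{x\in\mathbb R^d}U(x)$. At iteration $t$, write $U=G_t-(G_t-U)$ with both terms convex, and linearize the second at $y$. This gives the surrogate
$$\tilde U_t(x;y)=U(y)+\nabla U(y)^T(x-y)+G_t(x)-G_t(y)-\nabla G_t(y)^T(x-y).$$
Its minimizer $\hat x_t$ for $y=x_t$ and the next iterate satisfy
$$\nabla G_t(\hat x_t)=\nabla G_t(x_t)-\nabla U(x_t),\qquad x_{t+1}=x_t+\eta(\hat x_t-x_t).\tag{1}$$
We call (1) an *SCA step*. We take $\eta=1$, except in the lower bound, which allows any fixed $\eta\in(0,1]$.

**Algorithm 1 (P-SCA).** Given $x=x_0$ and parameters $\epsilon,r,T,f_{\rm th}$, repeat:

1. While $\|\nabla U(x)\|>\epsilon$, take SCA steps.
2. Set $\tilde x\leftarrow x$. Draw $\xi$ uniformly from $\mathbb B(0,r)$ and set $x\leftarrow\tilde x+\xi$.
3. Take $T$ SCA steps. If $U(x)>U(\tilde x)-f_{\rm th}$, return $\tilde x$.

When $G_t=G$ is fixed, we also consider the *tilted perturbation*. It defines the new point in step 2 by $\nabla G(x)=\nabla G(\tilde x)+\xi/\kappa$, in the units fixed below. This costs one subproblem of the same form as (1).

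## 5 Convergence analysis

### 5.1 Required assumptions

**Assumption 1.** The gradient of $U$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $U(x_0)-\inf U\le\Delta$.

**Assumption 2.** Each $G_t$ is $(L_1/\kappa)$-strongly convex with $L_1$-Lipschitz gradient, and $G_t-U$ is convex. Moreover, one of the following holds.

* **(a) Fixed decomposition:** $G_t=G$ for all $t$.
* **(b) Prescribed metrics:** $G_t(x)=\frac12x^TK_tx$, where the symmetric matrices $K_t$ are chosen in advance.

Replace $U(x)$ by $L_2^2L_1^{-3}U(L_1x/L_2)$, and do the same for $G_t$. This sends $\epsilon$ to $L_2\epsilon/L_1^2$ and preserves $L_1\Delta/\epsilon^2$. **From now on $L_1=L_2=1$.**

Some restriction such as (a) or (b) is needed. Suppose $U(u,y)=(\|u\|^2-y^2)/4$ near the origin, with $y\in\mathbb R$. At every $x=(u,y)$ with $|y|\le\|u\|/6$ there is a symmetric $M$ with $\|M-I\|\le1/3$ and $M(u,-y)=x$: take $M-I$ to be a multiple of a reflection. The iterate-dependent metric $K=\frac23M^{-1}$ then gives the step $x\mapsto x/4$. Hence a cone containing all but an $e^{-\Omega(d)}$ fraction of each small ball about the origin is attracted to the saddle.

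### 5.2 Main results

**Theorem 1 (upper bound).** *Let Assumptions 1 and 2 hold, with $\epsilon,\delta\in(0,1]$ and $\Delta\ge\epsilon^{3/2}$. Set $n=d$. For a sufficiently large absolute constant $c_0$, choose*
$$\chi=\log\frac{4\kappa d(1+\Delta)}{\epsilon\delta},\quad T=\Big\lceil\frac{c_0n\chi}{\sqrt\epsilon}\Big\rceil,\quad \tau=\frac1{128\kappa T},\quad f_{\rm th}=\frac{\tau^2}{16\kappa T},\quad r=\frac{f_{\rm th}}2.$$
*Then Algorithm 1 stops after*
$$O\big(\kappa^3n^4\chi^4\,\Delta/\epsilon^2\big)$$
*steps, and its output is an $\epsilon$-SOSP with probability at least $1-\delta$.*

*If $U$ has index at most $k$, where $1\le k\le d$, one may take $n=k$ in case (b), and also in case (a) with the tilted perturbation.*

**Theorem 2 (lower bound).** *For every $\kappa>1$ and $\eta\in(0,1]$ there are constants $c,C,k_0>0$ with the following property. Let $k_0\le k\le d$, $0<\epsilon\le k^{-C}$ and $\Delta\ge C\epsilon^{3/2}$. There exist $C^\infty$ functions $U,G$ satisfying Assumptions 1 and 2(a) with $x_0=0$, such that $U$ is Lipschitz and has index at most $k$, and the following holds.*

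*Run SCA from $x_0$ with arbitrary displacements of the iterate, subject to two conditions:*

* *consecutive displacements are separated by at least $\epsilon^{-1/2}$ steps;*
* *the projection of each displacement onto the first $k$ coordinates has norm at most $k^{-C}\sqrt\epsilon$.*

*Then no point visited during the first*
$$\frac{c\,k^4}{\log^2k}\cdot\frac{\Delta}{\epsilon^2}$$
*steps is an $\epsilon$-SOSP.*

The parameters of Theorem 1 satisfy $T\ge\epsilon^{-1/2}$ and $r\le\epsilon^{3/2}$, and both perturbations move $x$ by at most $r$. Hence the two theorems match up to logarithms for fixed $\kappa>1$ and $\epsilon\le k^{-C}$.

The algorithm of Bedi et al. [2019] uses a fixed $\eta$, a radius at most $\epsilon$ and, for large $d$, at least $\epsilon^{-1/2}$ steps between perturbations. With $k=d$, $\Delta=1$ and $\epsilon=d^{-2C}$, Theorem 2 contradicts their bound $O(\epsilon^{-2}\log^4d)$.

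Much larger random perturbations do not restore polylogarithmic dependence. Suppose $\xi$ is uniform in a ball of radius $r\le d^{1/4}\sqrt\epsilon$. Each coordinate exceeds $rd^{-3/8}$ in absolute value with probability at most $2e^{-d^{1/4}/2}$. Take $k=\lfloor d^{1/(8C+4)}\rfloor$, $\epsilon=k^{-C}$ and $\Delta=1$. Theorem 2 and a union bound show that $d^{\Omega(1)}/\epsilon^2$ steps are needed with probability $1-o(1)$.

**Theorem 3 (no perturbation).** *Let $U$ be $C^2$ with $1$-Lipschitz gradient, let Assumption 2 hold, and suppose each $G_t-U$ is strongly convex. Then the set of starting points from which SCA converges to a strict saddle point has Lebesgue measure zero.*

We first state the lemmas behind these theorems, beginning with the standard descent property.

**Lemma 1.** *An SCA step from $x$ to $x_+$ satisfies*
$$U(x)-U(x_+)\ge\max\Big\{\frac{\|x_+-x\|^2}{2\kappa},\ \frac{\|\nabla U(x)\|^2}2\Big\}.$$

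*Proof.* Convexity of $G_t-U$ gives $U\le\tilde U_t(\cdot\,;x)$, with equality at $x$. Strong convexity of the surrogate gives the first bound. Comparing its minimum with its value at $x-\nabla U(x)$ gives the second. ∎

Define the *state* of $x$ to be $z=\nabla G(x)$ in case (a) and $z=x$ in case (b). The map $x\mapsto z$ is a $1$-Lipschitz bijection with $\kappa$-Lipschitz inverse. The next lemma shows that an indefinite quadratic form of the difference of two states almost increases.

**Lemma 2.** *Let $x,x'$ take the same SCA step. Let $w$ and $w_+$ be the differences of their states before and after it. Suppose $0<\tau\le1/(80\kappa)$, and let $A$ be symmetric with $\|A^{-1}\|\le1/\tau$ and $\|\nabla^2U-A\|\le4\tau$ on the segment $[x,x']$. Then, in cases (a) and (b) respectively,*
$$-w_+^TA^{-1}w_+\ \ge\ -w^TA^{-1}w+\tfrac12\|w\|^2-64\kappa\tau^2\|A^{-1}w_+\|^2,\tag{2}$$
$$-w_+^TAw_+\ \ge\ -w^TAw+\tfrac14\|Aw\|^2-72\kappa\tau^2\|w\|^2.\tag{3}$$

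These inequalities imply that few trajectories remain near a point of negative curvature. No spectral gap is required.

**Lemma 3.** *Suppose $\nabla^2U(\tilde x)$ has $j$ negative eigenvalues, one of which is at most $-\gamma$, where $0<\gamma\le1$. Let $T\ge1$ and $\tau=1/(128\kappa T)$. Fix a starting iteration, and let $Z$ be the set of initial states whose iterates $x_0,\dots,x_T$ all lie in $\mathbb B(\tilde x,\tau)$. Then $Z$ occupies at most a fraction*
$$\big(3\sqrt d\,\tau/\varrho\big)^je^{-\gamma T/10}$$
*of any ball of radius $\varrho$.*

The lower bound starts from the fact that a metric close to the identity can exchange two groups of unstable coordinates.

**Lemma 4.** *For every $\nu\in(0,1/2]$ there are an integer $q$, a positive diagonal $q\times q$ matrix $D$ with $\|D\|\ge1$, and a smooth symmetric matrix path $W$ on $[0,1]$ with the following properties. We have $\|W-I\|\le\nu$ everywhere and $W=I$ near both endpoints. The time-one solution operator of*
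$$w'=\operatorname{diag}(D,D/2)\,W(\theta)\,w$$
*exchanges $\mathbb R^q\times\{0\}$ and $\{0\}\times\mathbb R^q$.*

Repeated exchanges produce a stable system whose Hessian changes slowly and always has a large negative eigenvalue.

**Lemma 5.** *Fix $\nu,q$ as in Lemma 4. For every $m\ge1$ there are smooth periodic symmetric matrices $M(\theta)$ and*
$$H(\theta)=H_0+a2^{-m}B(2^{-m}\theta),$$
*of order less than $q2^{m+2}$, such that:*

1. *$\|M-I\|\le\nu$ and $\|M'\|,\|M''\|=O(1)$.*
2. *$\lambda_{\min}(H(\theta))\le-1$, $\|H_0\|=O(1)$ and $1\le a=O(m)$. Also $B\succeq0$, and $B$ and its first three derivatives are $O(1)$.*
3. *Every solution of $w'=-H(\theta)M(\theta)w$ satisfies, for $\theta_2\ge\theta_1$,*
$$\|w(\theta_2)\|\le2^{O(m)}\exp\Big(-\frac{\theta_2-\theta_1}{5\cdot2^m}\Big)\|w(\theta_1)\|.$$

*The implied constants depend only on $\nu$.*

Lemmas 2–5 and Theorem 3 are proved in the supplementary material.

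**Proof of Theorem 1.** By Lemma 1, step 1 of the algorithm takes at most $2\Delta/\epsilon^2$ SCA steps in total. Each execution of steps 2–3 that does not return decreases $U$ by at least $f_{\rm th}=2^{-18}(\kappa T)^{-3}$. There are therefore at most $1+\Delta/f_{\rm th}$ executions. The total number of steps is at most
$$2\Delta/\epsilon^2+T+2^{18}\kappa^3T^4\Delta,$$
which has the stated order.

Condition on the history before a perturbation, and suppose $\lambda_{\min}(\nabla^2U(\tilde x))<-\sqrt\epsilon$. Relabel the perturbed point as $x_0$. Since $\|x_0-\tilde x\|\le r$,
$$U(x_0)-U(\tilde x)\le\epsilon r+r^2/2\le f_{\rm th}.$$
If one of $x_1,\dots,x_T$ lies outside $\mathbb B(\tilde x,\tau)$, the path has length at least $\tau-r\ge\tau/2$. Lemma 1 and the Cauchy–Schwarz inequality then give
$$U(x_0)-U(x_T)\ge\frac{\tau^2}{8\kappa T}=2f_{\rm th}.$$
Thus the algorithm can return $\tilde x$ only if the perturbed state belongs to the set $Z$ of Lemma 3.

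In case (b), this state is uniform in a ball of radius $r$. With the tilted perturbation, it is uniform in a ball of radius $r/\kappa$. With the ordinary perturbation in case (a), it lies in a ball of radius $r$ and has density at most $\kappa^d$ times the uniform density. In every case, the probability of returning $\tilde x$ is at most
$$\big(3\kappa\sqrt d\,\tau/r\big)^ne^{-\sqrt\epsilon T/10}\le\big(2^{14}\kappa^3\sqrt d\,T^2\big)^ne^{-c_0n\chi/10}.$$
We have $\log T\le\log c_0+2\chi$. A union bound over all executions therefore bounds the failure probability by
$$\exp\big(O(n\chi+n\log c_0)-c_0n\chi/10\big).$$
For large $c_0$ this is at most $e^{-\chi}\le\delta$. Finally, every returned point has gradient norm at most $\epsilon$. ∎

**Proof of Theorem 2.** Implied constants depend only on $\kappa$ and $\eta$, and $k$ is large.

*Step 1: the functions.* Apply Lemma 5 with a small $\nu$, fixed below, and the largest $m$ such that $q2^{m+2}\le k$. Write $x=(s,y,y^\circ)$, where $s$ is scalar and $y$ has the dimension of $M$. The pair $(s,y)$ uses at most the first $k$ coordinates. For a large constant $c_1$, set
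$$\gamma=2\sqrt\epsilon,\qquad \ell=c_1\gamma a4^{-m},\qquad g=\gamma\ell,\qquad b=\kappa^{-1/2},\qquad h=\gamma/b.$$
Then $\ell\ge\sqrt\epsilon/k^2$ and
$$g=O(\epsilon k^{-2}\log k).\tag{4}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a smooth compactly supported $\zeta$ with $|\zeta|\le1/2$ and $\zeta(u)=u$ for $|u|\le1/4$. For a small constant $\sigma\le1$, define
$$U(x)=-\Delta\,\zeta\Big(\frac{gs}\Delta\Big)+\frac\gamma2\,\psi\Big(\frac{\|y\|^2}{c_1^2\gamma^2}\Big)y^TH_0y+\frac{\gamma a2^{-m}}2\,\psi\Big(\frac{\|y\|^2}{4^m\ell^2}\Big)y^TB\Big(\frac s{2^m\ell}\Big)y,$$
$$G(x)=\frac b2\Big[\|x\|^2+\psi\Big(\frac{\|y\|^2}{\sigma^2\ell^2}\Big)\,y^T\big(M(s/\ell)^{-1}-I\big)y\Big].$$

*Step 2: the assumptions.* Each of the last two terms of $U$ has the form $\alpha R^2\phi(x/R)$, where the first three derivatives of $\phi$ have operator norm $O(1)$. The pairs $(\alpha,R)$ are $(\gamma,c_1\gamma)$ and $(\gamma a2^{-m},2^m\ell)$. In both cases $\alpha=O(\gamma)$ and $\alpha/R=1/c_1$. Their second derivatives are thus $O(\gamma)$, and their third derivatives are $O(1/c_1)$.

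The first term has second derivative $O(g^2/\Delta)=O(\gamma)$. Its third derivative is $O(g^3/\Delta^2)$, which tends to zero as $k\to\infty$ by (4). For large $c_1$ and $k$, both Lipschitz constants in Assumption 1 are therefore at most one.

The second term is bounded below by $-O(\epsilon^{3/2})$, and the third is nonnegative. Hence $U(0)-\inf U\le\Delta$ when $C$ is large. The function $U$ is Lipschitz, and it has index at most $k$ because it depends only on $(s,y)$.

In $b^{-1}\nabla^2G-I$, the $yy$ block has norm at most an absolute constant times $\nu$. The $sy$ block is $O(\sigma)$ and the $ss$ block is $O(\sigma^2)$. Choosing first $\nu$ and then $\sigma$ small gives $\kappa^{-1}I\preceq\nabla^2G\preceq I$. Since $\|\nabla^2U\|=O(\sqrt\epsilon)$, the function $G-U$ is convex.

*Step 3: one SCA step.* Put $\theta=s/\ell$ and $v=y/\ell$, and consider the tube
$$\|v\|\le\sigma,\qquad |s|\le\Delta/(4g).$$
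All factors $\psi$ equal one there. Omitting the decoupled variable $y^\circ$, we have
$$U=\gamma\ell^2\big(-\theta+\tfrac12v^TH(\theta)v\big),\qquad G=\tfrac12b\ell^2\big(\theta^2+v^TM(\theta)^{-1}v\big).$$
The $yy$ block of $\nabla^2U$ is $\gamma H(\theta)$, so $\lambda_{\min}(\nabla^2U)\le-2\sqrt\epsilon$. The tube therefore contains no $\epsilon$-SOSP.

Take a point of the tube with $\|v\|\le\sigma/2$. Strong convexity of $G$ gives $\|(\hat\theta,\hat v)-(\theta,v)\|=O(h)$, so the formula for $G$ also applies at $\hat x$. The first equation of (1) reads
$$\hat\theta+\tfrac12\hat v^T(M^{-1})'(\hat\theta)\hat v=\theta+\tfrac12v^T(M^{-1})'(\theta)v+h-\tfrac h2v^TH'(\theta)v,$$
$$M(\hat\theta)^{-1}\hat v=M(\theta)^{-1}v-hH(\theta)v.$$
With $F=M'M^{-1}-MH$, Taylor expansion gives
$$\theta_+-\theta=\eta h\big(1+O(h+\|v\|)\big),\qquad v_+-v=\eta h\big(F(\theta)v+O((h+\|v\|)\|v\|)\big).\tag{5}$$

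*Step 4: a Lyapunov function.* The substitution $v=Mw$ turns the system of Lemma 5 into $v'=Fv$. Let $\Psi$ be the transition matrix of the latter, and put
$$P(\theta)=\int_\theta^\infty\Psi(u,\theta)^T\Psi(u,\theta)\,du.$$
Then $P'+F^TP+PF=-I$. Since $\|F\|=O(1)$, we have $P\succeq c_2I$ for a constant $c_2>0$. Lemma 5 and the bound $\|F'\|=O(1)$ give
$$\|P\|,\ \|P'\|,\ \|P''\|\le p,\qquad p=k^{c_3},$$
for a constant $c_3\ge1$. Take $C\ge7c_3$, so that $h\le p^{-2}$.

Let $V=v^TP(\theta)v$. At a point of the tube with $\sqrt V\le p^{-2}$, we have $\|v\|=O(p^{-2})$, and (5) yields
$$V_+=V-\eta h\|v\|^2\big(1+O(p(h+\|v\|))\big)\le\Big(1-\frac{\eta h}{2p}\Big)V.\tag{6}$$

*Step 5: the run stays in the tube.* A permitted displacement changes $(\theta,v)$ by at most $k^{-C}\sqrt\epsilon/\ell\le p^{-5}$. When $\sqrt V\le p^{-2}$, the bounds on $P$ and $P'$ show that it increases $\sqrt V$ by at most $p^{-4}$. By (6), the steps between two displacements multiply $\sqrt V$ by at most $e^{-\eta/(2p)}$.

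Initially $V=0$. By induction, as long as $|s|\le\Delta/(4g)$,
$$\sqrt V\le\frac{p^{-4}}{1-e^{-\eta/(2p)}}\le p^{-2}.$$
After $t$ such steps, (5) gives
$$|\theta|\le2ht+(1+t\sqrt\epsilon)p^{-5}\le3ht+1,$$
and hence $|s|\le3gt/b+\ell$. For large $k$ we have $g\ell\le\Delta/8$. The induction therefore continues for all $t\le b\Delta/(24g^2)$. Substituting (4) proves the theorem. ∎

## 6 Conclusion and future directions

The convex–concave procedure escapes saddle points in polynomial time for every well-conditioned decomposition. With small perturbations, its worst-case cost grows as the fourth power of the dimension, or of the index when the perturbation is tilted. Within this class, an almost dimension-free guarantee that is uniform over decompositions requires polylogarithmic index.

Our hard decomposition depends on $\epsilon$, and its curvature varies rapidly. It does not exclude better bounds that depend on third derivatives of $G$. We also leave open the exact exponent for large perturbations, and whether the tilt is needed to replace $d$ by $k$ in case (a).

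# Supplementary Material

## Appendix 1: Proof of Lemma 2

Put $v=x-x'$, and let $\bar H$ be the average of $\nabla^2U$ over $[x,x']$. Then $\nabla U(x)-\nabla U(x')=\bar Hv$. Write $\bar H=A+E$, so that $\|E\|\le4\tau$.

**Case (a).** Convexity of $G-U$, strong convexity of $G$ and cocoercivity of $\nabla G$ give
$$w^Tv\ge v^T\bar Hv,\qquad w^Tv\ge\|v\|^2/\kappa,\qquad w^Tv\ge\|w\|^2.$$
By (1), $w_++Ev=w-Av$. Evaluating the quadratic form $-A^{-1}$ on both sides gives
$$-w_+^TA^{-1}w_++w^TA^{-1}w=2w^Tv-v^TAv+2(Ev)^TA^{-1}w_++(Ev)^TA^{-1}Ev.$$
The terms on the right satisfy
$$v^TAv\le w^Tv+4\tau\|v\|^2,\qquad |(Ev)^TA^{-1}Ev|\le16\tau\|v\|^2,$$
$$2|(Ev)^TA^{-1}w_+|\le\frac{\|v\|^2}{4\kappa}+64\kappa\tau^2\|A^{-1}w_+\|^2.$$
Since $20\tau\le1/(4\kappa)$, the multiples of $\|v\|^2$ total at most $\frac12w^Tv$. The remaining $\frac12w^Tv$ is at least $\frac12\|w\|^2$. This proves (2).

**Case (b).** Here $w=v$ and $w_+=w-u$, where $Ku=\bar Hw$ and $K=K_t\succeq\bar H$. Therefore
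$$\begin{aligned}
-w_+^TAw_++w^TAw&=2u^TKu-2u^TEw-u^T\bar Hu+u^TEu\\
&\ge u^TKu-8\tau\|u\|\|w\|-4\tau\|u\|^2\\
&\ge\tfrac12u^TKu-64\kappa\tau^2\|w\|^2.
\end{aligned}$$
Since $K\preceq I$,
$$u^TKu\ge\|\bar Hw\|^2\ge\tfrac12\|Aw\|^2-16\tau^2\|w\|^2.$$
This proves (3). ∎

## Appendix 2: Proof of Lemma 3

Let $\mathcal H=\nabla^2U(\tilde x)$. Let $N$ be the span of its eigenvectors with negative eigenvalues, and let $\Pi$ be the orthogonal projection onto $N$. Choose a unit eigenvector $e\in N$ with eigenvalue at most $-\gamma$.

**Increasing quadratic forms.** We open an artificial spectral gap at zero and use it gradually to absorb the errors in Lemma 2. Put $\beta=128\kappa\tau^2$, so that $\beta T=\tau$, and let
$$A_0=\mathcal H-2\tau\Pi+2\tau(I-\Pi).$$
For $0\le t\le T$, define
$$\text{(a)}\quad A_t=A_0+t\beta I,\quad S_t=-A_t^{-1};\qquad\qquad\text{(b)}\quad A_t=A_0-t\beta I,\quad S_t=-A_t.$$
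The eigenvalues of $A_t$ are at most $-\tau$ on $N$ and at least $\tau$ on $N^\perp$. Also $\|A_t-\mathcal H\|\le3\tau$, so Lemma 2 applies to $A_t$ throughout $\mathbb B(\tilde x,\tau)$.

The matrices $S_t$ commute with $\Pi$. The form $Q_t(w)=w^TS_tw$ is positive definite on $N$ and negative definite on $N^\perp$. Moreover,
$$Q_t(w)\le Q_t(\Pi w),\qquad S_T|_N\preceq2S_0|_N.\tag{7}$$

Let $w_t$ be the difference of the states of two trajectories starting in $Z$. We claim that
$$Q_{t+1}(w_{t+1})\ge Q_t(w_t)+\frac\gamma4\,Q_t(e)\,(e^Tw_t)^2.\tag{8}$$
In case (a),
$$S_{t+1}-S_t=\beta A_t^{-1}A_{t+1}^{-1}\succeq\frac\beta2A_t^{-2}.$$
This absorbs the error in (2) with $A=A_t$. The claim follows because $Q_t(e)\le1/\gamma$. In case (b), apply (3) with $A=A_{t+1}$. The identity $S_{t+1}-S_t=\beta I$ absorbs the error, and
$$\|A_{t+1}w\|^2\ge Q_{t+1}(e)^2(e^Tw)^2\ge\gamma Q_t(e)(e^Tw)^2.$$

**Volume growth.** The set $Z$ is open. Let $O$ be its intersection with a translate of $N$. Two distinct points of $O$ have $w_0\in N\setminus\{0\}$. By (8), $Q_T(w_T)>0$, so $\Pi w_T\ne0$. Hence $z_0\mapsto\Pi z_T$ is injective on $O$.

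The maps $z_0\mapsto z_t$ are Lipschitz. At almost every point of $O$, their restrictions to $O$ have derivatives $J_t:N\to\mathbb R^d$. Put $\Gamma_t=J_t^TS_tJ_t$ and $u_t=J_t^Te$. Passing to the limit of difference quotients in (8) gives
$$\Gamma_{t+1}\succeq\Gamma_t+\frac\gamma4Q_t(e)\,u_tu_t^T,\qquad \Gamma_0=S_0|_N\succ0.$$
Thus $\Gamma_t\succ0$. By (7), the map $\Pi J_t:N\to N$ is injective, and hence invertible.

Choose $y\in N$ with $\Pi J_ty=e$. Then $u_t^Ty=1$, and $y^T\Gamma_ty\le Q_t(e)$ by (7). The Cauchy–Schwarz inequality gives $u_t^T\Gamma_t^{-1}u_t\ge1/Q_t(e)$. The formula for the determinant of a rank-one update now yields
$$\det\Gamma_{t+1}\ge(1+\gamma/4)\det\Gamma_t.$$
On the other hand, (7) gives $\det\Gamma_T\le2^j\det(\Pi J_T)^2\det\Gamma_0$. Since $\log(1+\gamma/4)\ge\gamma/5$,
$$|\det(\Pi J_T)|\ge2^{-j/2}e^{\gamma T/10}.$$
The image of $O$ lies in a $j$-dimensional ball of radius $\tau$, whose volume is at most $(2\tau)^j$. The area formula gives
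$$\operatorname{vol}_j(O)\le(3\tau)^je^{-\gamma T/10}.$$

Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$. By Fubini's theorem, the part of $Z$ in a ball of radius $\varrho$ has volume at most $\omega_{d-j}\varrho^{d-j}(3\tau)^je^{-\gamma T/10}$. Divide by $\omega_d\varrho^d$ and use $\omega_{i-1}/\omega_i\le\sqrt i$. ∎

## Appendix 3: Proof of Lemma 4

The positive definite matrices
$$P_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad P_2=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad P_3=\begin{pmatrix}1&-4\\-4&20\end{pmatrix}$$
satisfy
$$P_3P_2P_1=\begin{pmatrix}0&-1\\4&0\end{pmatrix}.$$

Choose $q$ with $2^{1/q}-1\le\nu/2$. For $\lambda\ge1$, put $D=\lambda\operatorname{diag}(2^{-i/q})_{0\le i<q}$. Then
$$\bar D=\operatorname{diag}(D,D/2)=\lambda\operatorname{diag}(2^{-i/q})_{0\le i<2q}.$$
In the variable $u=\bar D^{-1/2}w$, the equation becomes $u'=R(\theta)u$ with $R=\bar D^{1/2}W\bar D^{1/2}$. We construct $R$.

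The exchange of the two coordinate blocks is a product of $q^2$ transpositions of adjacent coordinates. Divide $[0,1]$ into one interval for each. On the interval for $(i,i+1)$, let $R$ agree with $\bar D$ outside the corresponding $2\times2$ block. Put $\mu=\lambda2^{-i/q}$, and vary that block in three phases.

1. Move smoothly along the segment from $\operatorname{diag}(\mu,2^{-1/q}\mu)$ to $\mu I$.
2. Use $\mu I+\varphi_l(\theta)\log P_l$ for $l=1,2,3$ in turn. Here the $\varphi_l$ are smooth bumps with disjoint supports and integral one, chosen independently of $\lambda$.
3. Return smoothly along the same segment.

The solution operator on this block is $P_3P_2P_1$ multiplied on both sides by positive diagonal matrices. It exchanges the two coordinate axes, and all other axes are preserved. The full solution operator therefore exchanges the two blocks.

The diagonal interpolation contributes at most $2^{1/q}-1$ to $\|W-I\|$. Since $\bar D\succeq\lambda I/4$, the bumps contribute $O_q(1/\lambda)$. Taking $\lambda$ large completes the proof. ∎

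## Appendix 4: Proof of Lemma 5

**Construction.** Call a copy of $\mathbb R^q$ a *slot*. For $j=0,\dots,m$, level $j$ consists of two *buffers* of $2^j$ slots each. The total dimension is $q(2^{m+2}-2)$. On every slot of level $j$, set $H_0=-2^{-j}D$.

A *$j$-period* is an interval $[i2^j,(i+1)2^j)$ with $i\in\mathbb Z$. During each $j$-period, one buffer of level $j$ is *sending* and the other is *receiving*. They exchange roles at the end of the period.

Let $j<m$. Each $(j+1)$-period consists of two $j$-periods. In the first, match the sending slots of level $j$ bijectively with the first half of the receiving slots of level $j+1$. In the second, match them with the other half. At any time, each slot belongs to at most one pair.

On a pair matched during the $j$-period with index $i$, put
$$M(\theta)=W(2^{-j}\theta-i).$$
On unmatched slots put $M=I$.

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one. For $u\in[i,i+1)$, let $B(u)$ be $\varphi(u-i)$ times the projection onto the level-$m$ buffer that is sending during the $m$-period with index $i$. This buffer is unmatched, so $H=H_0$ on every matched pair. By Lemma 4, the equation $w'=-HMw$ exchanges the contents of two matched slots over their period, up to invertible linear maps.

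Both $M$ and $H$ are smooth and have period $2^{m+1}$. Also $H=-D$ on each slot of level zero. This proves properties 1 and 2, subject to the choice of $a$ below.

**The path of one slot's contents.** Call a solution supported on a single slot at time zero a *packet*. Each packet moves through stages of four types. A stage at level $j$ begins at the start of a $j$-period.

* *Receiving at level $j\ge1$.* Within this $j$-period, the packet is carried to the sending buffer of level $j-1$. It arrives exactly when that buffer becomes receiving.
* *Receiving at level $0$.* It waits for one period, after which its buffer is sending.
* *Sending at level $j<m$.* It is carried to a receiving slot of level $j+1$. That slot is not matched again in the current $(j+1)$-period, so the packet waits there until its buffer becomes sending.
* *Sending at level $m$.* Over one period it is multiplied by $e^{-a}e^{D}$, after which its buffer is receiving.

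At time zero every packet begins a stage. Thereafter it cycles from level $m$ to level zero and back. A cycle has $2m+2$ stages, and its duration is at most
$$\sum_{j=0}^m2^j+\sum_{j=0}^{m-1}2^{j+1}+2^m\le5\cdot2^m.$$

A stage at level $j$ lasts at most $2^{j+1}$ and involves only levels at least $j-1$. During it, the logarithm of the packet's norm increases at rate $O(2^{-j})$. Hence any part of a stage multiplies the norm by at most $e^{c_4}$, where $c_4\ge\|D\|$ depends only on $\nu$.

Choose $a=1+(2m+2)c_4$. Every complete cycle then multiplies the norm by at most $e^{-1}$. Any time interval consists of complete cycles and at most two incomplete ones. This proves the estimate in property 3 for each packet when $\theta_1\ge0$.

**General solutions.** Every solution is a sum of packets $w^{(i)}$, one for each initial slot. At any time, each unmatched slot contains one packet and each matched pair contains two. The two packets in a pair are images of orthogonal vectors under a partial solution operator from Lemma 4. These operators have uniformly bounded condition number.

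Consequently, $\|w(\theta)\|^2$ and $\sum_i\|w^{(i)}(\theta)\|^2$ agree up to constant factors independent of $m$ and $\theta$. Property 3 follows for $\theta_1\ge0$, and then for all $\theta_1$ by periodicity. ∎

## Appendix 5: Proof of Theorem 3

Let $x^\star$ be a strict saddle point with Hessian $\mathcal H$, and define $N$ and $\Pi$ as in Appendix 2. Let $\lambda_0>0$ be the smallest absolute value of a negative eigenvalue. For small $\tau\le\min\{\lambda_0/2,1/(80\kappa)\}$, put $A=\mathcal H+\tau I$. Choose a closed ball $\mathcal B$ about $x^\star$ on which $\|\nabla^2U-\mathcal H\|\le\tau$. Lemma 2 applies in $\mathcal B$, since its proof does not use a Lipschitz Hessian.

Let $Q(w)=-w^TA^{-1}w$ in case (a) and $Q(w)=-w^TAw$ in case (b), and suppose $Q(w)\ge0$. Any $u$ with $u^TAu\le0$ satisfies
$$\tau\|u\|^2\le-u^T\mathcal Hu\le\|\Pi u\|^2\le4\lambda_0^{-2}\|Au\|^2.\tag{9}$$

In case (b), apply (9) to $u=w$. The error in (3) is then $O(\tau)\|Aw\|^2$, with a constant depending on $\kappa$ and $\lambda_0$. Also $\|Aw\|^2\ge\frac12\lambda_0Q(w)$.

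In case (a), apply (9) to $u=A^{-1}w$. The identity $w_+=w-Av-Ev$ gives $\|A^{-1}w_+\|\le\|u\|+5\kappa\|w\|$. The error in (2) is therefore $O(\tau)\|w\|^2$. Also $\|w\|^2\ge\frac12\lambda_0Q(w)$.

For sufficiently small $\tau$, both cases yield
$$Q(w_+)\ge(1+\lambda_0/16)\,Q(w).$$
Thus two trajectories that stay in $\mathcal B$ forever cannot have initial states differing by a nonzero vector of $N$. For each starting iteration, the closed set of states whose trajectories stay in $\mathcal B$ meets every translate of $N$ in at most one point. By Fubini's theorem it has measure zero, as does the corresponding set of points $x$.

Countably many interiors of such balls cover all strict saddle points. A trajectory converging to a strict saddle point eventually stays in one of them. Each step
$$x\mapsto(\nabla G_t)^{-1}\big(\nabla(G_t-U)(x)\big)$$
is a bi-Lipschitz bijection, so preimages of null sets are null. A countable union over balls and starting iterations completes the proof. ∎
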